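\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pr}{Problem}
\newtheorem{as}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\epsilon}

\begin{document}

\title{\bf Exact Duality for Retirement and Consumption-Portfolio Choice in Every Complete Market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study voluntary retirement, consumption and investment in an arbitrary complete market, with a random wage and with felicity functions that need not be concave, smooth or ordered. The duality theorem which Jeon and Koo proved for the Black--Scholes market is false in this generality. We replace it by a max--min formula that always holds. Let $a(t)$ be the total probability of the atoms of the information available at time $t$. The classical duality holds for all preferences and wages if and only if $a(0+)=0$. An optimal policy exists for all preferences and wages if and only if $a$ is right-continuous. No market has both properties. Under the ordering assumption of Jeon and Koo, retirement is nevertheless governed by a wealth threshold in every market. For L\'evy markets we compute the interval of wealth on which duality or existence fails.
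\end{abstract}

\noindent{\bf JEL Classification Codes}: C61, D15, G11, J26

\medskip
\noindent{\em Keywords}: Consumption, Duality Gap, Existence, L\'evy Process, Portfolio, Retirement

\section{Introduction}

This paper concerns an agent who consumes, invests, and decides once and for all when to stop working. Since \citet{KW}, such problems have been solved by attaching a multiplier $y$ to the budget constraint. This leads to a pure stopping problem with value $J(y)$, and the value at wealth $x$ is recovered from
\begin{equation}\label{eq:classical}
V(x)=\inf_{y>0}\big(J(y)+xy\big).
\end{equation}
\citet[Theorem 4.1]{JK} prove \eqref{eq:classical} and construct an optimal policy in a model that contains the preferences of \citet{CS}, \citet{FP} and \citet{DL}. They assume a Black--Scholes market and a constant wage. Their felicity functions are smooth and strictly concave, and are ordered so that a retiree is better off than a worker with the same marginal utility.

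The problem, however, is not convex in the retirement time. The right-hand side of \eqref{eq:classical} is the value to an agent who can use a fair lottery to choose between two retirement times. An actual agent can condition only on what the market reveals. Hence \eqref{eq:classical} may overstate her value, and when it is correct the value may not be attained.

We have two aims: (i) to find a duality formula that is correct in every complete market, and (ii) to determine exactly which markets support each of the two conclusions of Jeon and Koo. We allow any filtration, a random wage, and felicity functions without concavity, smoothness or ordering. For the first aim, let $\zeta$ be the first time at which the agent's information is free of atoms. Theorem \ref{thm:main} shows that the decision to retire before $\zeta$ must be taken outside the infimum over $y$, and that all later decisions can be taken inside. For the second aim, let $a(t)$ be the total probability of the atoms at time $t$. By Theorems \ref{thm:main} and \ref{thm:converse}, \eqref{eq:classical} holds for all preferences, wages and wealth levels if and only if $a(0+)=0$, and an optimal policy exists for all of them if and only if $a$ is right-continuous. We also show that the ordering assumption yields a wealth threshold whether or not \eqref{eq:classical} holds.

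As an example we treat L\'evy markets with a constant wage. We recover the theorem of Jeon and Koo and show that both kinds of failure occur with their own preferences. In one market with a bond and a single stock, \eqref{eq:classical} is false on an interval of wealth as long as half the present value of a perpetual wage.

\citet{KW} give sufficient conditions for existence in It\^o markets and an example without an optimal strategy. Duality theorems for retirement have been obtained with a finite horizon by \citet{YK}, with stochastic market coefficients by \citet{YKS}, with habit formation in a jump diffusion by \citet{Guan}, and with non-concave felicity by \citet{JXZ}. \citet{GPS} find two-sided retirement regions, and \citet{HJ} prove duality for job switching without a threshold structure. All of these markets have a Brownian component, so that $\zeta=0$. We are not aware of an earlier formula for $V$ covering the markets where \eqref{eq:classical} fails, or of the two characterizations. Several of our tools are classical. Convexification on an atomless space is due to \citet{AP}, and \citet{Rei} studies the role of atoms for non-concave utility of terminal wealth. The value of lotteries is known from \citet{Rog} for indivisible labor and from \citet{HH} for stopping. Our compactness argument uses the randomized stopping times of \citet{BC}.

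Section \ref{sec:model} describes the model and Section \ref{sec:opt} studies the dual problem. Section \ref{sec:policies} proves the main results. Section \ref{sec:example} treats L\'evy markets, and Section \ref{sec:conclusion} concludes. The results quoted in the proofs are stated in Appendix \ref{app:review}.

\section{Model}\label{sec:model}

Let $(\Omega,\F,(\F_t)_{t\ge0},\Pb)$ satisfy the usual conditions, with $\F_0$ trivial. We write $\E_t=\E[\,\cdot\mid\F_t]$, and $\cS$ for the set of stopping times with values in $[0,\infty]$. A \emph{plan} $(c,\tau)$ consists of a progressively measurable consumption rate $c\ge0$ and a retirement time $\tau\in\cS$. Its utility is
\[
U(c,\tau)=\E\left[\int_0^\tau e^{-\rho t}u_B(c_t)dt+\int_\tau^\infty e^{-\rho t}u_A(c_t)dt\right],\qquad \rho>0.
\]
We denote the felicity function in force at time $t$ by $u^\tau_t$. It is $u_B$ if $t<\tau$ and $u_A$ otherwise.

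The stochastic discount factor $\xi$ is a strictly positive, adapted, c\`adl\`ag process with $\xi_0=1$ and $\E\int_0^\infty\xi_tdt<\infty$. By a \emph{market} we mean the filtered space together with $\xi$. For $y>0$ we put $Y_t^y=ye^{\rho t}\xi_t$. Until retirement the agent earns a progressively measurable wage $\e_t>0$.

Let $\cU$ be the class of functions $u:[0,\infty)\to[-\infty,\infty)$ with the following properties:
\begin{itemize}
\item[(i)] $u$ is nondecreasing, right-continuous and finite on $(0,\infty)$, it has no maximum point, and $u(c)/c\to0$ as $c\to\infty$;
\item[(ii)] its conjugate $\tilde u(y)=\sup_{c\ge0}(u(c)-yc)$ satisfies $\E\int_0^\infty e^{-\rho t}\tilde u(Y_t^y)^+dt<\infty$ for all $y>0$.
\end{itemize}
In the Black--Scholes market $\cU$ contains the class $\Sigma$ of \citet{JK}, by their Lemma 3.1 and Proposition 3.2. Our only standing assumption is the following.

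\begin{as}\label{as:basic}
$u_B,u_A\in\cU$ and $\E\int_0^\infty\xi_t\e_tdt<\infty$.
\end{as}

The market is complete, in the sense that the deflated gains from trade can be any local martingale $M$ with $M_0=0$. Wealth $X$ is then given by
\begin{equation}\label{eq:wealth}
\xi_tX_t=x+M_t+\int_0^t\xi_s\big(\e_s\one_{\{s<\tau\}}-c_s\big)ds .
\end{equation}
For instance, in the Black--Scholes market with volatility $\sigma$ and Sharpe ratio $\theta$, a risky investment $\pi$ gives $dM_t=\xi_t(\sigma\pi_t-\theta X_t)dB_t$. We impose the natural borrowing limit
\begin{equation}\label{eq:limit}
X_t\ge-H_t\one_{\{t<\tau\}},\qquad H_t=\frac1{\xi_t}\E_t\int_t^\infty\xi_s\e_sds .
\end{equation}
Let $\mathcal A(x)$ be the set of plans for which some $M$ makes \eqref{eq:wealth} satisfy \eqref{eq:limit}.

\begin{pr}\label{pr:primal}
For $x>-H_0$, find $V(x)=\sup_{(c,\tau)\in\mathcal A(x)}U(c,\tau)$ and a plan that attains it.
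\end{pr}

\section{Optimization}\label{sec:opt}

As in \citet{KLS} and \citet{CH}, we first remove the portfolio from the problem. Define the \emph{cost} of a plan by
\[
K(c,\tau)=\E\int_0^\infty\xi_t\big(c_t-\e_t\one_{\{t<\tau\}}\big)dt .
\]

\begin{pro}\label{pro:budget}
A plan belongs to $\mathcal A(x)$ if and only if $K(c,\tau)\le x$. If $K(c,\tau)=x$, it is financed with the right-continuous wealth process
\begin{equation}\label{eq:X}
X_t=\frac1{\xi_t}\E_t\int_t^\infty\xi_s\big(c_s-\e_s\one_{\{s<\tau\}}\big)ds .
\end{equation}
\end{pro}

The proof is in Appendix \ref{app:budget}. Since $u(c)\le\tilde u(Y^1_t)+Y^1_tc$, the utility of a plan of finite cost is well defined in $[-\infty,\infty)$.

\subsection{Properties of the class $\cU$}

For a convex function $f$ we write $f'_\pm$ for the one-sided derivatives and $\partial f=[f'_-,f'_+]$.

\begin{lem}\label{lem:U}
Let $u\in\cU$, and put $I_u=-\tilde u'_+$ and $\bar I_u=-\tilde u'_-$.
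\begin{itemize}
\item[(a)] $I_u(y)$ and $\bar I_u(y)$ are the smallest and the largest maximum points of $c\mapsto u(c)-yc$.
\item[(b)] $I_u(0+)=\infty$, $I_u(\infty)=0$ and $\tilde u(\infty)=u(0)$.
\item[(c)] $\E\int_0^\infty\big(e^{-\rho t}|\tilde u(Y_t^y)|+\xi_t\bar I_u(Y^y_t)\big)dt<\infty$ for all $y>0$.
\end{itemize}
\end{lem}

\begin{proof}
{\bf (a):} The function $u(c)-yc$ is upper semicontinuous and tends to $-\infty$ as $c\to\infty$. So it has maximum points, and $\tilde u$ is finite, convex and nonincreasing. Every maximum point lies in $-\partial\tilde u(y)$. Maximum points at $z$ therefore converge to $I_u(y)$ as $z\downarrow y$ and to $\bar I_u(y)$ as $z\uparrow y$. By upper semicontinuity the limits are maximum points at $y$.

{\bf (b):} If $I_u$ were bounded by $C$, then $u(c)-yc\le u(C)$ for all $c$ and $y$, and $C$ would maximize $u$. Next, $\tilde u(y)\ge u(\delta)-\delta y$ for every $\delta>0$, so $I_u(\infty)=0$. Finally, $u(0)\le\tilde u(y)\le u(I_u(y))\to u(0)$ as $y\to\infty$.

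{\bf (c):} Use $\tilde u(y)\ge u(1)-y$ and $\frac y2\bar I_u(y)\le\tilde u(y/2)-\tilde u(y)$.
\end{proof}

We abbreviate $I_{u_A}$ and $I_{u_B}$ to $I_A$ and $I_B$.

\subsection{Dual formulation}

Put $h_t(y)=\tilde u_B(y)-\tilde u_A(y)+\e_ty$ and
\[
J_A(y)=\E\int_0^\infty e^{-\rho t}\tilde u_A(Y^y_t)dt,\qquad
\Lambda(y,\tau)=J_A(y)+\E\int_0^\tau e^{-\rho t}h_t(Y_t^y)dt .
\]
Every plan of finite cost satisfies
\begin{equation}\label{eq:weak}
U(c,\tau)-yK(c,\tau)\le\Lambda(y,\tau),
\end{equation}
with equality if and only if $c_t$ maximizes $u^\tau_t(c)-Y^y_tc$ for almost all $(t,\omega)$. By Lemma \ref{lem:U}, $\Lambda(\cdot,\tau)$ is convex and locally Lipschitz, uniformly in $\tau$, and
\begin{equation}\label{eq:deriv}
\Lambda'_+(y,\tau)=-K\big(I_{u^\tau}(Y^y),\tau\big),\qquad
\Lambda'_-(y,\tau)=-K\big(\bar I_{u^\tau}(Y^y),\tau\big).
\end{equation}

We will need dual problems in which the early part of the retirement decision is frozen. A \emph{cell} is a set of the form
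\[
\cC=\{\tau\in\cS:\ \tau\wedge\beta=\eta\wedge\beta\},\qquad \eta,\beta\in\cS .
\]
The set $\cS$ is a cell ($\beta=0$), and so is each singleton ($\beta=\infty$). The largest element $\bar\tau$ of $\cC$ equals $\eta$ on $\{\eta<\beta\}$ and $\infty$ elsewhere.

\begin{pr}\label{pr:dual}
For a cell $\cC$ and $y>0$, find $J_\cC(y)=\sup_{\tau\in\cC}\Lambda(y,\tau)$.
\end{pr}

Each $J_\cC$ is finite and convex. The usual dual value function is $J=J_\cS$, and $\cP=J-J_A\ge0$ is what Jeon and Koo call the utility value of lifetime labor. A \emph{$(\cC,y)$-maximizer} is a plan of finite cost with $\tau\in\cC$ and $U(c,\tau)-yK(c,\tau)=J_\cC(y)$.

\begin{lem}\label{lem:extreme}
The cost of every $(\cC,y)$-maximizer lies in the interval $-\partial J_\cC(y)$. Each endpoint of this interval is the cost of a $(\cC,y)$-maximizer.
\end{lem}

\begin{proof}
For a maximizer, $U-zK\le J_\cC(z)$ for all $z$, with equality at $y$. This gives the first statement.

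Let $m=(J_\cC)'_+(y)$. Take $y_n\downarrow y$ strictly, and $\tau_n\in\cC$ with $\Lambda(y_n,\tau_n)\ge J_\cC(y_n)-(y_n-y)^2$. The secant of $\Lambda(\cdot,\tau_n)$ over $[y,y_n]$ has slope at least $m-(y_n-y)$. By convexity,
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}\Lambda(z,\tau_n)\ge J_\cC(y)+m(z-y)\qquad\text{for all }z>y .
\end{equation}
By weak compactness in $L^2(\Pb\otimes e^{-t}dt)$ and Mazur's lemma, there are convex combinations $q^n$ of the processes $\one_{\{t<\tau_k\}}$, $k\ge n$, that converge almost everywhere. Let $q$ be the right-continuous regularization of $\limsup_nq^n$. It is adapted and nonincreasing, and $q_t=\one_{\{t<\eta\}}$ for $t<\beta$. Hence
\[
\tau(\alpha)=\inf\{t:q_t\le\alpha\}\in\cC\quad(0<\alpha<1),\qquad \int_0^1\one_{\{t<\tau(\alpha)\}}d\alpha=q_t .
\]
Dominated convergence, Fubini's theorem and \eqref{eq:liminf} give
\[
\int_0^1\Lambda(z,\tau(\alpha))d\alpha\ge J_\cC(y)+m(z-y)\qquad\text{for all }z>y .
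\]
Letting $z\downarrow y$, we find $\Lambda(y,\tau(\alpha))=J_\cC(y)$ for almost every $\alpha$. For these $\alpha$ we have $\Lambda'_+(y,\tau(\alpha))\le m$. Now subtract $J_\cC(y)$, divide by $z-y$ and let $z\downarrow y$ again. This gives $\int_0^1\Lambda'_+(y,\tau(\alpha))d\alpha\ge m$. So $\Lambda'_+(y,\tau(\alpha))=m$ for almost every $\alpha$, and \eqref{eq:deriv} provides a maximizer of cost $-m$.

For the other endpoint, repeat the argument with $y_n\uparrow y$ and $z<y$, and use the second formula in \eqref{eq:deriv}.
\end{proof}

\begin{lem}\label{lem:multiplier}
Let $\cC$ be a cell, $b=\E\int_0^{\bar\tau}\xi_t\e_tdt$ and $v=\inf_{y>0}(J_\cC(y)+xy)$. If $x>-b$, the infimum is attained. If $x\le-b$ and $v>-\infty$, the plan $(0,\bar\tau)$ has cost $x$ and utility $v$.
\end{lem}

\begin{proof}
By Lemmas \ref{lem:U} and \ref{lem:extreme},
\[
-(J_\cC)'_+(y)\ge\E\int_0^\infty\xi_t\min(I_A,I_B)(Y_t^y)dt-H_0\to\infty\qquad\text{as }y\downarrow0 .
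\]
If $x>-b$, then $K(\delta,\bar\tau)<x$ for a small constant $\delta>0$. By \eqref{eq:weak}, $J_\cC(y)+xy\to\infty$ as $y\to\infty$, so the infimum is attained.

Every $\tau\in\cC$ satisfies $\tau\le\bar\tau$. Therefore
\[
J_\cC(y)-by\le\E\left[\int_0^{\bar\tau}e^{-\rho t}\max\big(\tilde u_B(Y^y_t),\tilde u_A(Y^y_t)-\e_tY^y_t\big)dt+\int_{\bar\tau}^\infty e^{-\rho t}\tilde u_A(Y^y_t)dt\right].
\]
Since $\e_t>0$, the right-hand side decreases to $U(0,\bar\tau)$ as $y\to\infty$. If $x\le-b$ and $v>-\infty$, it follows that $x=-b=K(0,\bar\tau)$ and $v\le U(0,\bar\tau)$. The reverse inequality is \eqref{eq:weak}.
\end{proof}

\subsection{Atoms and the mixing of plans}

An \emph{atom} of a $\sigma$-field is an event $F$ in it, of positive probability, whose measurable subsets all have probability $0$ or $\Pb(F)$. We identify events that differ by a null set, so there are at most countably many atoms. Let $\Omega_t$ be the union of the atoms of $\F_t$, and define
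\[
a(t)=\Pb(\Omega_t),\qquad \zeta(\omega)=\inf\{t\in\mathbb Q_+:\ \omega\notin\Omega_t\}.
\]
If $F$ is an atom of $\F_t$ and $s<t$, the smallest event of $\F_s$ containing $F$ is an atom of $\F_s$. Thus $\Omega_t$ decreases in $t$, and $a(0)=1$. The time $\zeta$ is a stopping time, and
\begin{equation}\label{eq:zeta}
\{\zeta>t\}\subset\Omega_t\subset\{\zeta\ge t\},\qquad\Pb(\zeta>t)=a(t+).
\end{equation}
For a Brownian filtration $\zeta=0$. For a Poisson filtration $\zeta$ is the first jump time. For a binomial tree $\zeta=\infty$.

\begin{lem}\label{lem:mix}
Let $(c^0,\tau^0)$ and $(c^1,\tau^1)$ be plans with finite utilities $U^0,U^1$ and finite costs $K^0,K^1$. Put $\beta=\tau^0\wedge\tau^1$ and $D=\{\tau^0\ne\tau^1\}$. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $\beta>\zeta$ on $D$;
\item[(ii)] $\beta\ge\zeta$ on $D$, and $a$ is right-continuous.
\end{itemize}
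Then for each $p\in[0,1]$ some plan has utility $(1-p)U^0+pU^1$ and cost $(1-p)K^0+pK^1$.
\end{lem}

\begin{proof}
We have $D\in\F_\beta$ and $\beta<\infty$ on $D$. Suppose that $F\subset D$ is an atom of $\F_\beta$. Then $\beta$ equals a constant $t$ on $F$. The $\sigma$-fields $\F_\beta$ and $\F_t$ have the same trace on $\{\beta=t\}$, so $F\subset\Omega_t$. By \eqref{eq:zeta}, $\zeta\ge\beta$ on $F$, and $\zeta>\beta$ on $F$ if $a$ is right-continuous. This contradicts (i) and (ii), respectively. Hence $D$ contains no atom of $\F_\beta$.

Let $\Gamma=\{(t,\omega):\omega\in D,\ t\ge\beta(\omega)\}$. Outside $\Gamma$ the two plans agree on whether the agent works. Let $\Phi_t\in\mathbb R^2$ be the pair of integrands of $(U,K)$ for plan 1 minus the same pair for plan 0. By Lyapunov's theorem (R1), there are an event $D_1\subset D$ in $\F_\beta$ and a Borel set $\mathcal T\subset[0,\infty)$ with
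\[
\E\Big[\one_{D_1}\int_\beta^\infty\Phi_tdt\Big]=p\,\E\Big[\one_D\int_\beta^\infty\Phi_tdt\Big],\qquad
\int_{\mathcal T}\E[\Phi_t\one_{\Gamma^c}]dt=p\int_0^\infty\E[\Phi_t\one_{\Gamma^c}]dt .
\]
Let $\tau=\tau^1$ on $D_1$ and $\tau=\tau^0$ elsewhere. Let $c=c^1$ on $(\Gamma\cap\{\omega\in D_1\})\cup(\Gamma^c\cap\{t\in\mathcal T\})$ and $c=c^0$ elsewhere. Since $D_1\in\F_\beta$, the pair $(c,\tau)$ is a plan. Adding the two identities gives its utility and cost.
\end{proof}

Let $V(x,\tau)=\sup\{U(c,\tau):K(c,\tau)\le x\}$, with $\sup\emptyset=-\infty$, and let $V_A(x)=V(x,0)$.

\begin{cor}\label{cor:fixed}
$V(x,\tau)=\inf_{y>0}(\Lambda(y,\tau)+xy)$, and $V(x,\tau)$ is attained when it is finite.
\end{cor}

\begin{proof}
The inequality $\le$ is \eqref{eq:weak}. By Lemma \ref{lem:multiplier} for the cell $\{\tau\}$, we may assume that the infimum is attained at some $y$. Lemma \ref{lem:extreme} gives maximizers with costs $K^0\le x\le K^1$. Lemma \ref{lem:mix} with $D=\emptyset$ gives one with cost $x$, and its construction leaves $\tau$ unchanged.
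\end{proof}

\section{Optimal Policies and the Retirement Threshold}\label{sec:policies}

For $\eta\in\cS$ let $\cC(\eta)=\{\tau\in\cS:\tau\wedge\zeta=\eta\wedge\zeta\}$. This cell consists of the retirement times that agree with $\eta$ before $\zeta$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:basic} hold and let $x>-H_0$.
\begin{itemize}
\item[(a)] In every market,
\begin{equation}\label{eq:main}
V(x)=\max_{\eta\in\cS}\ \inf_{y>0}\big(J_{\cC(\eta)}(y)+xy\big),\qquad
J(y)=\sup_{x'>-H_0}\big(V(x')-x'y\big).
\end{equation}
If each $\F_t$ has at most one atom, the maximum can be taken over constants $\eta=T\in[0,\infty]$.
\item[(b)] If $a$ is right-continuous, an optimal plan exists.
\item[(c)] If $a(0+)=0$, then \eqref{eq:classical} holds and its infimum is attained at some $y^*$. An optimal plan exists if $\cP(y^*)>0$ or if $J$ is differentiable at $y^*$.
\item[(d)] In every market, let $(c^*,\tau^*)$ be an optimal plan in which $c^*$ is not almost everywhere zero. Then it has cost $x$ and is a $(\cC(\tau^*),y^*)$-maximizer for some $y^*>0$. In particular, $c^*_t$ maximizes $u^{\tau^*}_t(c)-Y_t^{y^*}c$ almost everywhere, $\tau^*$ solves Problem \ref{pr:dual} for this cell, and the plan is financed by \eqref{eq:X}.
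\end{itemize}
\end{theorem}

\begin{proof}
Put $v(\eta)=\inf_y(J_{\cC(\eta)}(y)+xy)$. By \eqref{eq:weak}, every plan in $\mathcal A(x)$ satisfies $U(c,\tau)\le v(\tau)$. Hence $V(x)\le\sup_\eta v(\eta)$. The supremum is finite, because $v(\eta)\le J(1)+x$ and $v(\infty)>-\infty$ by Lemma \ref{lem:multiplier}.

\medskip
\noindent{\bf Claim 1:} If $v(\eta)>-\infty$, then $V(x)\ge v(\eta)$. If also $a$ is right-continuous, some plan in $\mathcal A(x)$ has utility $v(\eta)$.

\medskip
\noindent{\bf Proof of Claim 1:} By Lemma \ref{lem:multiplier} we may assume that $v(\eta)$ is attained at some $y$, so that $x\in-\partial J_{\cC(\eta)}(y)$. Lemma \ref{lem:extreme} gives $(\cC(\eta),y)$-maximizers $(c^i,\tau^i)$, $i=0,1$, with costs $K^0\le x\le K^1$. If one of these costs equals $x$, that plan has utility $v(\eta)$. So assume $K^0<x<K^1$.

Both $\tau^i$ equal $\eta$ on $\{\eta<\zeta\}$, and both are at least $\zeta$ elsewhere. If $a$ is right-continuous, Lemma \ref{lem:mix}(ii) gives a plan with cost $x$ and utility $J_{\cC(\eta)}(y)+xy=v(\eta)$.

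In general, take $\delta>0$ and set
\[
\tau^i_\delta=\tau^i\ \text{ on }\{\tau^i<\zeta\},\qquad\tau^i_\delta=\tau^i\vee(\zeta+\delta)\ \text{ on }\{\tau^i\ge\zeta\}.
\]
This time is $\F_{\tau^i}$-measurable and not smaller than $\tau^i$, so it is a stopping time. Let $c^i_\delta=1$ on $[\tau^i,\tau^i_\delta)$ and $c^i_\delta=c^i$ elsewhere. By dominated convergence, the utility and cost of $(c^i_\delta,\tau^i_\delta)$ tend to those of $(c^i,\tau^i)$ as $\delta\downarrow0$. For small $\delta$ the two costs still lie on opposite sides of $x$, and condition (i) of Lemma \ref{lem:mix} holds. We obtain a plan of cost $x$ for which $U-xy$ is a convex combination of two numbers tending to $J_{\cC(\eta)}(y)$. Thus $V(x)\ge v(\eta)$.

\medskip
\noindent{\bf Claim 2:} The supremum of $v$ is attained.

\medskip
\noindent{\bf Proof of Claim 2:} Take a maximizing sequence $\eta_n$. Since $\cC(\eta)=\cC(\eta\wedge\zeta)$, we may assume $\eta_n\le\zeta$. By \eqref{eq:zeta}, $\{\eta_n>t\}$ is then a union of atoms of $\F_t$. There are only countably many pairs consisting of a rational $t$ and an atom of $\F_t$. Along a diagonal subsequence, therefore, $\one_{\{\eta_n>t\}}$ converges almost surely for every rational $t$. It follows that $\eta_n$ converges almost surely in $[0,\infty]$ to a stopping time $\eta\le\zeta$.

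Let $\tau_n\in\cC(\eta_n)$ be arbitrary, and put $\tau_n'=\bar\tau\wedge(\tau_n\vee\zeta)$, where $\bar\tau$ is the largest element of $\cC(\eta)$. Then $\tau'_n\in\cC(\eta)$. On $\{\eta<\zeta\}$ we have $\tau'_n=\eta$, and $\tau_n=\eta_n$ for large $n$. On $\{\eta=\zeta\}$ the indicators $\one_{\{t<\tau_n\}}$ and $\one_{\{t<\tau'_n\}}$ differ only for $t\in[\eta_n,\zeta)$. In both cases their difference tends to zero for almost every $t$. Hence $\Lambda(y,\tau_n)-\Lambda(y,\tau'_n)\to0$, and so
\[
\limsup_{n\to\infty}J_{\cC(\eta_n)}(y)\le J_{\cC(\eta)}(y)\qquad\text{for every }y>0.
\]
This gives $\limsup_nv(\eta_n)\le v(\eta)$, which proves Claim 2.

\medskip
The two claims prove (b) and the first formula in \eqref{eq:main}. For the second formula, \eqref{eq:weak} gives $V(x')-x'y\le J(y)$. Conversely, let $K\ge-H_0$ be the cost of an $(\cS,y)$-maximizer. Then $V(x')-x'y\ge J(y)-y(x'-K)$ for every $x'>K$, and we let $x'\downarrow K$.

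Suppose that each $\F_t$ has at most one atom. Given $\eta$, let $T=\inf\{t:\Pb(\eta\wedge\zeta>t)=0\}$. For $t<T$ the events $\{\eta\wedge\zeta>t\}\subset\{\zeta>t\}$ are non-null $\F_t$-measurable subsets of the atom $\Omega_t$, so they coincide. Hence $\eta\wedge\zeta=T\wedge\zeta$ and $\cC(\eta)=\cC(T)$. This completes (a).

For (c), $a(0+)=0$ means that $\zeta=0$, and then $\cC(\eta)=\cS$ for all $\eta$. So \eqref{eq:main} becomes \eqref{eq:classical}, and $y^*$ exists by Lemma \ref{lem:multiplier}. Lemma \ref{lem:extreme} gives $(\cS,y^*)$-maximizers with costs $K^0\le x\le K^1$. If $J$ is differentiable at $y^*$, both costs equal $x$ and the plans are optimal. If $\cP(y^*)>0$, neither retirement time is identically zero. As $\F_0$ is trivial, both are then positive almost surely, and Lemma \ref{lem:mix}(i) gives an optimal plan.

For (d), we have $x\ge K(c^*,\tau^*)>-\E\int_0^{\tau^*}\xi_t\e_tdt$. By Lemma \ref{lem:multiplier}, $v(\tau^*)$ is attained at some $y^*$. Then
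\[
V(x)=U(c^*,\tau^*)\le\Lambda(y^*,\tau^*)+y^*K(c^*,\tau^*)\le J_{\cC(\tau^*)}(y^*)+y^*x=v(\tau^*)\le V(x),
\]
so equality holds throughout.
\end{proof}

The conditions on $a$ in (b) and (c) are necessary in each individual market, even for smooth, concave and ordered preferences.

\begin{theorem}\label{thm:converse}
Fix any market, and let $u_A(c)=-1/c$ and $u_B=u_A-1$.
\begin{itemize}
\item[(a)] If $a$ is not right-continuous, there are a wage satisfying Assumption \ref{as:basic} and an $x>-H_0$ for which no optimal plan exists.
\item[(b)] If $a(0+)>0$, there are such a wage and such an $x$ for which $V(x)<\inf_{y>0}(J(y)+xy)$.
\end{itemize}
Since $a(0)=1$, at least one of these cases occurs in every market.
\end{theorem}

\begin{proof}
Both conjugates are negative, so $u_A,u_B\in\cU$. Let $t_0\ge0$, let $F$ be an atom of $\F_{t_0}$, and put $t_1=t_0+\rho^{-1}\log2$. Define $f_t=1/2$ on $F\times[t_0,t_1)$, $f_t=3/2$ on $F\times[t_1,\infty)$, and $f_t=2$ elsewhere. Take the wage $\e_t=f_te^{-\rho t}/\xi_t$. Then $h_t(Y^1_t)=f_t-1$, and
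\[
\Lambda(1,\infty)-\Lambda(1,\tau)=\E\,\ell(\tau),\qquad\ell(s)=\int_s^\infty e^{-\rho t}(f_t-1)dt .
\]
The function $\ell$ is nonnegative. It vanishes only at $s=\infty$ and, on $F$, at $s=t_0$. Because $F$ is an atom of $\F_{t_0}$, exactly two stopping times attain $J(1)$. One is $\tau^0=\infty$. The other, $\tau^1$, equals $t_0$ on $F$ and $\infty$ elsewhere.

Thus there are exactly two $(\cS,1)$-maximizers. Both consume $(Y_t^1)^{-1/2}$, so their costs satisfy $-H_0<K^0<K^1$. Let $x=(K^0+K^1)/2$. By Lemma \ref{lem:extreme}, $y=1$ minimizes $J(y)+xy$.

{\bf (a):} Choose $t_0$ with $a(t_0)>a(t_0+)$. By \eqref{eq:zeta} we can choose $F$ so that $\zeta=t_0$ on $F$. Then $\tau^0,\tau^1\in\cC(\infty)$. Averaging \eqref{eq:weak} over the two maximizers gives $J_{\cC(\infty)}(y)+xy\ge J(1)+x$ for all $y$. By Theorem \ref{thm:main}(a), $V(x)=J(1)+x$. An optimal plan would therefore be an $(\cS,1)$-maximizer of cost $x$, and there is none.

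{\bf (b):} Choose $t_0=0$ and $F=\Omega$, so that $\tau^1=0$. Suppose that $V(x)=J(1)+x$, and let $\eta$ attain the maximum in \eqref{eq:main}. Then $J_{\cC(\eta)}(1)=J(1)$, and $y=1$ minimizes $J_{\cC(\eta)}(y)+xy$. By Lemma \ref{lem:extreme}, some $(\cC(\eta),1)$-maximizer costs at most $x$ and another costs at least $x$. These are $(\cS,1)$-maximizers, so $\cC(\eta)$ contains both $\infty$ and $0$. This forces $\zeta=0$, contrary to $a(0+)>0$.
\end{proof}

The wealth threshold is more robust than either duality or existence. The hypothesis of the next proposition follows from Assumption 1(ii) of \citet{JK}, by their Lemma 3.3.

\begin{pro}\label{pro:threshold}
Suppose that $(\tilde u_B(y)-\tilde u_A(y))/y$ is nondecreasing. Then, in every market, $V-V_A$ is nonnegative and nonincreasing on $(0,\infty)$. Hence the set of $x>0$ at which immediate retirement is optimal is empty or an upper half-line.
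\end{pro}

\begin{proof}
Clearly $V\ge V_A$. Let $0<x<x'$, and let $\tau$ satisfy $\gamma:=V(x',\tau)-V_A(x')>0$. It suffices to show that $V(x,\tau)\ge V_A(x)+\gamma$.

By hypothesis, $\Lambda(y,\tau)=J_A(y)+y\varphi(y)$ with $\varphi$ nondecreasing. By Lemma \ref{lem:multiplier} and Corollary \ref{cor:fixed}, $V_A(x')=J_A(y')+x'y'$ for some $y'$, and then $y'\varphi(y')\ge\gamma$. For $y\ge y'$,
\[
\Lambda(y,\tau)+xy=J_A(y)+xy+y\varphi(y)\ge V_A(x)+\gamma .
\]
For $y\le y'$,
\[
\Lambda(y,\tau)+xy\ge V(x',\tau)-(x'-x)y'=J_A(y')+xy'+\gamma\ge V_A(x)+\gamma .
\]
Corollary \ref{cor:fixed} gives the result.
\end{proof}

\section{Example}\label{sec:example}

We now take a constant wage $\e$ and constant investment opportunities. Let $(\F_t)$ be generated by a finite-dimensional L\'evy process $Z$, one of whose coordinates is $\log\xi$, and let $\E\xi_t=e^{-rt}$ with $r>0$. Then $H_t=\e/r$, the function $h_t=h$ does not depend on $(t,\omega)$, and
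\[
Y^y_t=ye^{L_t},\qquad L_t=\rho t+\log\xi_t .
\]
By (R2), $J(y)$ is attained at $\tau_R(y)=\inf\{t\ge0:\cP(Y^y_t)=0\}$.

We say that the market has \emph{infinite activity} if $Z$ has a Gaussian part or an infinite L\'evy measure. In that case $a(0+)=0$ by (R3). Otherwise the market has \emph{finite activity}. Then $Z$ jumps at a rate $\lambda\in[0,\infty)$, its first jump time is $\zeta$, and $L_t=\mu_Lt$ for $t<\zeta$ and some constant $\mu_L$. The only atom of $\F_t$ is $\{\zeta>t\}$, so $a(t)=e^{-\lambda t}$. Let $\Theta$ be the jump of $L$ at $\zeta$. Applying (R2) at $\zeta$, we turn \eqref{eq:main} into
\begin{equation}\label{eq:finite}
V(x)=\max_{0\le T\le\infty}\ \inf_{y>0}\left\{xy+J_A(y)+\int_0^Te^{-(\rho+\lambda)t}\Big(h(ye^{\mu_Lt})+\lambda\,\E\,\cP(ye^{\mu_Lt+\Theta})\Big)dt\right\}.
\end{equation}
Here $T$ is the date at which the agent retires if no jump has yet occurred.

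For the rest of the section we assume that $L$ is neither zero nor a compound Poisson process. For a given market this excludes at most one value of $\rho$. We call $L$ \emph{regular upward} if $\inf\{t:L_t>0\}=0$ almost surely, and define \emph{regular downward} similarly. Put
\[
\cN=\bigcup_{y>0}\big(-J'_+(y),\,-J'_-(y)\big).
\]

\begin{pro}\label{pro:levy}
Let $x>-\e/r$, and let $y^*$ minimize $J(y)+xy$.
\begin{itemize}
\item[(a)] $J$ is differentiable on $\{\cP>0\}$. It is differentiable everywhere if $L$ is regular in both directions.
\item[(b)] If $x\notin\cN$, then \eqref{eq:classical} holds and an optimal plan exists. If $J$ is differentiable at $y^*$, one such plan has $\tau^*=\tau_R(y^*)$ and, with $Y=Y^{y^*}$,
\[
(c_t^*,X_t)=\begin{cases}\big(I_B(Y_t),\,-J'(Y_t)\big)&\text{for }t<\tau^*,\\ \big(I_A(Y_t),\,-J_A'(Y_t)\big)&\text{for }t\ge\tau^*.\end{cases}
\]
\item[(c)] Let $x\in\cN$. With infinite activity, \eqref{eq:classical} holds but there is no optimal plan. With finite activity, there is an optimal plan but \eqref{eq:classical} fails.
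\end{itemize}
\end{pro}

\begin{proof}
We have $I_u=\bar I_u$ outside a countable set. By (R4) and \eqref{eq:deriv}, each $\Lambda(\cdot,\tau)$ is differentiable, and in particular so is $J_A$. For the same reason an $(\cS,y)$-maximizer consumes $I_{u^\tau}(Y^y)$ almost everywhere.

Let $(c,\tau)$ be such a maximizer. Write $Y=Y^y$, define $X$ by \eqref{eq:X}, and put $U_t=\E_t\int_t^\infty e^{-\rho(s-t)}u^\tau_s(c_s)ds$. For rational $t\ge0$ and $\alpha>0$, the conditional form of \eqref{eq:weak} and (R2) give
\[
U_t-\alpha Y_tX_t\le J(\alpha Y_t)\qquad\text{on }\{t<\tau\}.
\]
Equality holds for $\alpha=1$, since otherwise $\tau$ could be improved after $t$. Hence $-X_t\in\partial J(Y_t)$ on $\{t<\tau\}$. The graph of $\partial J$ is closed and $(X,Y)$ is right-continuous, so almost surely
\begin{equation}\label{eq:feedback}
-X_t\in\partial J(Y_t)\qquad\text{for all }t<\tau .
\end{equation}
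For $t\ge\tau$, the Markov property and \eqref{eq:deriv} give $X_t=-J_A'(Y_t)$.

Either $\tau=0$ almost surely, and the cost is $-J_A'(y)$, or $\tau>0$ almost surely. Consider the second case. If $L$ is regular upward, almost every path has times $t_n\downarrow0$ with $Y_{t_n}>y$ and $Y_{t_n}\to y$. By \eqref{eq:feedback} the cost is then $X_0=-J'_+(y)$. If $L$ is regular downward, the cost is $-J'_-(y)$ in the same way. By (R4) and Blumenthal's zero-one law, $L$ is regular in at least one direction. So all maximizers with $\tau>0$ have the same cost.

Consequently maximizers have at most two costs. By Lemma \ref{lem:extreme}, these are exactly $-J'_+(y)$ and $-J'_-(y)$. If the two differ, one belongs to $\tau=0$ and the other to some $\tau>0$. Then $\cP(y)=0$, and $L$ is not regular in both directions. This proves (a).

A plan in $\mathcal A(x)$ has utility $J(y^*)+xy^*$ if and only if it is an $(\cS,y^*)$-maximizer of cost $x$. We have shown that such a plan exists if and only if $x\notin\cN$. Together with (a) and \eqref{eq:feedback}, this gives (b). Together with Theorem \ref{thm:main}(b) and (c), it gives (c).
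\end{proof}

In the Black--Scholes market with $\theta\ne0$, the process $L$ is regular in both directions, so $\cN$ is empty. The multiplier $y^*$ is unique. Indeed, if $J$ were affine on an interval, so would be $\Lambda(\cdot,\tau)$ for a $\tau$ that is optimal at its midpoint. But $I_A$ and $I_B$ are not constant, and $Y$ spends positive expected time in every interval after $\tau$, or before $\tau$ if $\tau=\infty$ almost surely. This contradicts \eqref{eq:deriv}.

In this market let $\mathbb Lf=\frac{\theta^2}2y^2f''+(\rho-r)yf'-\rho f$. Then $\mathbb LJ_A+\tilde u_A=0$ on $(0,\infty)$, and $\mathbb LJ+\tilde u_B+\e y=0$ on $\{\cP>0\}$. The second derivatives are thus locally Lipschitz on these sets, and It\^o's formula for $X$ gives
\[
\pi^*_t=\frac\theta\sigma Y_tJ''(Y_t)\quad(t<\tau^*),\qquad\pi^*_t=\frac\theta\sigma Y_tJ_A''(Y_t)\quad(t\ge\tau^*).
\]
We have recovered the duality and the policies in Theorem 4.1 of \citet{JK}, without concavity, smoothness, or their Assumptions 1(ii) and 2.\footnote{Their statement writes $J$ at all times. After retirement $J_A$ is needed, because $Y$ can return to the working region.} Under those assumptions the retirement region is an interval, which we compute next.

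\subsection{Ordered felicity functions}

Put $\Psi(y)=h(y)/y$. We now adopt the conditions of Jeon and Koo on preferences.

\begin{as}\label{as:order}
$u_B$ and $u_A$ are strictly concave, $u_B(I_B(y))<u_A(I_A(y))$ for all $y>0$, and $\Psi(0+)<0$.
\end{as}

Let $\hat L$ have the risk-neutral law of $L$, that is, its law under the density $e^{rt}\xi_t$ on each $[0,t]$. It is again a L\'evy process. Let $\overline L$ and $\underline L$ be its supremum and infimum up to an independent exponential time of rate $r$, and define
\[
g(z)=\E\,\Psi\big(ze^{\overline L}\big).
\]
We solve the stopping problem by the Wiener--Hopf method of \citet{BF} and \citet{BL}. The connection between smooth pasting and regularity is that found by \citet{AK} for the American put.

\begin{pro}\label{pro:closed}
Under Assumptions \ref{as:basic} and \ref{as:order}, $g$ has a unique zero $z_R$, and
\[
\cP(y)=\frac yr\,\E\Big[g\big(ye^{\underline L}\big)^+\Big],\qquad\tau_R(y)=\inf\{t\ge0:Y^y_t\le z_R\}.
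\]
Moreover $\cN=(x_R-\Delta,\,x_R)$, where $x_R=-J_A'(z_R)$ and
\begin{equation}\label{eq:Delta}
\Delta=\frac{\Pb(\underline L=0)}r\;\E\Big[\e+(I_A-I_B)\big(z_Re^{\overline L}\big)\Big].
\end{equation}
We have $\Delta=0$ if and only if $L$ is regular downward.
\end{pro}

\begin{proof}
By strict concavity $\Psi$ is continuously differentiable, with
\[
y\Psi'(y)=\e+I_A(y)-I_B(y)-\Psi(y)=\frac{u_A(I_A(y))-u_B(I_B(y))}y>0 .
\]
Lemma \ref{lem:U}(b) gives $\Psi(\infty)=\e$, so $y\Psi'(y)$ is bounded on each $[y_0,\infty)$ with $y_0>0$. Hence $g$ is continuously differentiable, $g'>0$, $g(0+)=\Psi(0+)<0$ and $g(\infty)=\e$. So $z_R$ exists and is unique. Since $g(z_R)=0$, the expectation in \eqref{eq:Delta} equals $z_Rg'(z_R)>0$.

Write $Y=Y^y$ and $\underline Y_t=\inf_{s\le t}Y_s$. By (R5),
\begin{equation}\label{eq:WH}
\E\int_0^\infty\xi_t\Psi(Y_t)dt=\frac1r\,\E\,g\big(ye^{\underline L}\big)=\E\int_0^\infty\xi_tg(\underline Y_t)dt .
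\end{equation}
All terms are integrable, because the first is and $\Psi,g\le\e$. For $\tau\in\cS$, the strong Markov property gives
\[
\E\int_\tau^\infty\xi_t\Psi(Y_t)dt=\E\int_\tau^\infty\xi_t\,g\Big(\inf_{\tau\le s\le t}Y_s\Big)dt\ge\E\int_\tau^\infty\xi_tg(\underline Y_t)dt .
\]
Subtracting this from \eqref{eq:WH}, we obtain
\[
\E\int_0^\tau\xi_t\Psi(Y_t)dt\le\E\int_0^\tau\xi_tg(\underline Y_t)dt\le\E\int_0^\infty\xi_tg(\underline Y_t)^+dt .
\]
Both inequalities are equalities for $\tau=\inf\{t:Y_t\le z_R\}$. As $e^{-\rho t}h(Y_t)=y\xi_t\Psi(Y_t)$, the formula for $\cP$ follows. By right-continuity $\Pb(\underline L>-\delta)>0$ for all $\delta>0$, so $\{\cP=0\}=(0,z_R]$.

By Proposition \ref{pro:levy}(a), $J$ can fail to be differentiable only at $z_R$. There $\cP'_-(z_R)=0$, while dominated convergence gives $\cP'_+(z_R)=r^{-1}z_Rg'(z_R)\Pb(\underline L=0)=\Delta$. Finally, $\Pb(\underline L=0)=0$ if and only if $\hat L$ is regular downward. The laws of $L$ and $\hat L$ are equivalent on bounded time intervals, so this holds if and only if $L$ is regular downward.
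\end{proof}

In the Black--Scholes market $\overline L$ is exponential with rate $n_1-1$, where $n_1>1$ solves $\log\E e^{nL_1}=\rho$. The equation $g(z_R)=0$ then reads $\int_{z_R}^\infty\nu^{-n_1}\Psi(\nu)d\nu=0$, as in \citet{JK}.

For an explicit failure, take $u_B=u_A-l$ with $l>0$, as in \citet{CS}. Let $L_t=\mu_Lt-G_t$, where $\mu_L>0$ and $G$ is a subordinator without drift, and define $n_1$ by the same equation. Then $\Psi(y)=\e-l/y$ and $I_A=I_B$, and (R6) gives
\[
z_R=\frac l\e\cdot\frac{n_1-1}{n_1},\qquad\Delta=\frac{\e}{\mu_L(n_1-1)} .
\]

\noindent(Case 1) If $G$ is a gamma process, the market has infinite activity. No optimal plan exists for $x_R-\Delta<x<x_R$.

\medskip
\noindent(Case 2) Let $N$ be a Poisson process of rate $4r$ that generates the filtration. Let the only stock follow $dS_t/S_{t-}=r\,dt+j(dN_t-2r\,dt)$ with $j>0$. This two-asset market is complete and has a positive risk premium, and $\xi_t=e^{rt}2^{-N_t}$. For $\rho=r$ we find $\mu_L=2r$ and $n_1=2$, so $\Delta=\e/(2r)$. With $u_A=\log$ we have $x_R=1/(\rho z_R)$. Hence \eqref{eq:classical} is false exactly when
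\[
\frac{2\e}{rl}-\frac\e{2r}<x<\frac{2\e}{rl}.
\]
The correct value is \eqref{eq:finite}, and it is attained.

\section{Concluding Remarks}\label{sec:conclusion}

We have obtained a duality formula for the retirement problem that is valid in every complete market. The atoms of the filtration alone decide whether a market guarantees the classical duality, and whether it guarantees an optimal policy. The two guarantees exclude each other. Both conclusions hold in the model of Jeon and Koo because the wage is constant and the marginal value of wealth moves at once in both directions. Under their ordering assumption the wealth threshold needs neither conclusion.

Our arguments use a single budget constraint, and hence completeness and the natural borrowing limit. They do not cover unspanned risks or tighter credit limits such as that of \citet{HJO}.

\appendix

\section{Proof of Proposition \ref{pro:budget}}\label{app:budget}

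Let $(c,\tau)\in\mathcal A(x)$. By \eqref{eq:wealth},
\[
x+M_t+\E_t\int_0^\infty\xi_s\e_sds=\xi_t(X_t+H_t)+\int_0^t\xi_s\big(c_s+\e_s\one_{\{s\ge\tau\}}\big)ds .
\]
Both terms on the right are nonnegative by \eqref{eq:limit}. The left-hand side is thus a nonnegative local martingale, and hence a supermartingale. Taking expectations and letting $t\to\infty$ gives $x+H_0\ge K(c,\tau)+H_0$.

Conversely, let $K=K(c,\tau)\le x$, and take $M_t=\E_t\int_0^\infty\xi_s(c_s-\e_s\one_{\{s<\tau\}})ds-K$. Then
\[
\xi_tX_t=x-K+\E_t\int_t^\infty\xi_s\big(c_s-\e_s\one_{\{s<\tau\}}\big)ds .
\]
This satisfies \eqref{eq:limit}, and it is \eqref{eq:X} when $K=x$. \qed

\section{Review of the quoted results}\label{app:review}

\begin{itemize}
\item[(R1)] Let $\nu$ be a $\sigma$-finite measure without atoms, and let $f$ be an integrable $\mathbb R^n$-valued function. Then $\{\int_Ff\,d\nu:F\text{ measurable}\}$ is convex \citep[Theorem 5.5]{Rud}.

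\item[(R2)] In the setting of Section \ref{sec:example}, $\E\int_0^\infty e^{-\rho t}|h(Y^y_t)|dt<\infty$ and $\cP$ is continuous. For every $\beta\in\cS$ one then has
\[
\operatorname*{ess\,sup}_{\tau\ge\beta}\E\left[\int_\beta^\tau e^{-\rho(t-\beta)}h(Y_t^y)dt\,\Big|\,\F_\beta\right]=\cP(Y^y_\beta)\qquad\text{on }\{\beta<\infty\},
\]
and $\inf\{t\ge\beta:\cP(Y^y_t)=0\}$ is optimal. If $L$ is a nondegenerate Brownian motion with drift, $\cP$ is a classical solution of $\mathbb L\cP+h=0$ on $\{\cP>0\}$. See \citet{EK} and \citet[Sections 2 and 7]{PS}.

\item[(R3)] If a L\'evy process $Z$ has a Gaussian part or an infinite L\'evy measure, the law of $Z_t$ has no atoms for any $t>0$ \citep[Theorem 27.4]{Sato}.

\item[(R4)] If a real L\'evy process $L$ is neither zero nor compound Poisson, then $\int_0^\infty\Pb(L_t=z)dt=0$ for every $z$ \citep[Proposition I.15]{Ber}.

\item[(R5)] The value of a real L\'evy process at an independent exponential time is distributed as the sum of two independent variables, which have the laws of its supremum and its infimum up to that time \citep[Chapter 6]{Kyp}.

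\item[(R6)] Let $\hat L$ have no upward jumps and not be nonincreasing, and let $\phi>0$ solve $\log\E e^{\phi\hat L_1}=r$. Then $\overline L$ is exponential with rate $\phi$. If $\hat L$ has bounded variation and drift $\mu_L$, then $\Pb(\underline L=0)=r/(\mu_L\phi)$ \citep[Section 8.1]{Kyp}. In Section \ref{sec:example}, $\phi=n_1-1$.
\end{itemize}

\end{document}
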